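# The Euler–Lagrange Inclusion for Mechanical Lagrangians Characterizes Martingale Type 2 and Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a separable Banach space with a Gâteaux smooth norm and duality map $J$. For the fixed-endpoint problem

$$\text{minimize}\quad \int_a^b\Big(\tfrac12\|\dot x(t)\|^2+W(x(t))\Big)\,dt ,$$

the Euler–Lagrange inclusion asserts that the momentum $p=J\dot z$ of a solution $z$ satisfies

$$p\in W^{1,1}_{\rm loc}((a,b),X^*),\qquad \dot p(t)\in\partial^\uparrow W(z(t))\quad\text{for a.a. } t .$$

We prove that some equivalent smooth norm makes this true for all lower semicontinuous convex $W$ if and only if $X$ has martingale type 2. Some equivalent smooth norm makes it true for all sums of such a potential and a locally Lipschitz one if and only if $X$ is isomorphic to a Hilbert space. For locally Lipschitz potentials alone, it holds for every equivalent smooth norm if and only if $X^*$ is separable. No compactness or interiority condition is imposed on the potentials.

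*2020 MSC:* Primary 49K27; Secondary 49J52, 46B20, 46C15.

*Key words:* Euler–Lagrange inclusion, generalized subgradient, non-Lipschitz Lagrangian, martingale type, complemented subspace.

## 1. Introduction

When the constraints of a control problem are absorbed into the cost, the resulting Lagrangian $L$ is nonsmooth and takes the value $+\infty$. The expected necessary condition at a solution $z$ is the existence of an absolutely continuous arc $p$ with

$$(\dot p(t),p(t))\in\partial^\uparrow L(z(t),\dot z(t))\quad\text{for a.a. }t, \tag{1.1}$$

where $\partial^\uparrow$ is the Clarke–Rockafellar subdifferential.

In $\mathbb R^n$ this theory began with two classes of Lagrangians, the convex ones of Rockafellar [18] and the locally Lipschitz ones of Clarke [6]. See [7, 10] for its later form. Lai [11], continuing his work with Chen [5], asked for (1.1) when $L$ belongs to neither class and the state space is a Banach space. His theorem is stated for spaces with separable dual, and it assumes that $L$ is continuous and satisfies a Lipschitz-type estimate on an open set of directions. Later results in Banach spaces, such as those of Mordukhovich [15, Chapter 6] and of Garrido, Pérez-Aros and Vilches [9], also rest on Lipschitz-type hypotheses.

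In Hilbert space such hypotheses can sometimes be dropped entirely. Barbu [1], Brezis [3] and Bruck [4] obtained strong solutions of $\ddot z\in\partial V(z)$ for lower semicontinuous (l.s.c.) convex $V$, even when the domain of $V$ has empty interior. The Banach space version of Poffald and Reich [17] concerns accretive operators, and so an equation different from (1.1).

This leaves the question of which Banach spaces allow a non-Lipschitz theory. We answer it for the autonomous Lagrangians

$$L(x,v)=\tfrac12\|v\|^2+W(x)$$

on separable spaces with a Gâteaux smooth norm. Write $G$ for an arbitrary locally Lipschitz function and $V$ for an arbitrary l.s.c. convex function. Theorems 1–3 give the following picture for (1.1) in the open interval $(a,b)$.

| Potentials | (1.1) holds for all solutions | if and only if |
|---|---|---|
| $G$ | for every equivalent smooth norm | $X^*$ is separable |
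| $V$ | for some equivalent smooth norm | $X$ has martingale type 2 |
| $G+V$ | for some equivalent smooth norm | $X$ is isomorphic to a Hilbert space |

For instance, in $L^r(0,1)$ with $1<r<\infty$, the inclusion always holds for the first class. It holds for the second exactly when $r\ge2$, and for the third exactly when $r=2$. Thus in $L^4$ it holds for each of the two classical classes and fails for their sums, whatever equivalent smooth norm is used. When $X^*$ is separable, the failures persist even if $p$ is allowed to be an arc of bounded variation. Our non-Lipschitz counterexamples are extended-valued, so they lie outside the hypotheses of [11].

The main results are the necessity statements in the last two rows. The sufficiency proofs adapt classical methods, and sufficiency in the first row is known [11, Theorem 2], [9]. In Section 3 we construct potentials for which a given arc is optimal. In Section 4 we use them to build a 2-smooth norm, or a projection onto a given subspace, from the validity of the inclusion alone.

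## 2. Preliminaries and Definitions

Throughout, $X\ne\{0\}$ is a real separable Banach space. A *smooth norm* is an equivalent norm that is Gâteaux differentiable away from $0$. Every separable space has one. Given a smooth norm, put $\psi=\frac12\|\cdot\|^2$ and $J=\psi'$. Then $Jv$ is the unique functional with $\langle Jv,v\rangle=\|v\|^2=\|Jv\|^2$. The map $J$ is homogeneous, monotone and norm-to-weak\* continuous.

We write $W^{1,r}$ for the primitives of Bochner $L^r$ functions, $A^2_X=W^{1,2}([a,b],X)$, and $\operatorname{Var}$ for total variation in norm. For an l.s.c. potential $W:X\to(-\infty,+\infty]$ consider

$$(P)\qquad\begin{cases}\text{minimize}& I(x)=\int_a^b\big(\psi(\dot x)+W(x)\big)\,dt\\ \text{subject to}& x\in A^2_X,\quad x(a),\ x(b)\text{ given.}\end{cases}$$

A *solution* is a global minimizer with finite value. A *local solution* is defined in the same way, relative to a neighborhood in $A^2_X$.

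If $W(x)$ is finite, then following [19] we set

$$W^\uparrow(x;d)=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to x,\ W(y)\to W(x)\\ \lambda\downarrow0}}\ \inf_{\|d'-d\|<\varepsilon}\frac{W(y+\lambda d')-W(y)}{\lambda},$$

$$\partial^\uparrow W(x)=\{\xi\in X^*:\langle\xi,d\rangle\le W^\uparrow(x;d)\text{ for all }d\}.$$

Let $\hat\partial$ denote the Fréchet subdifferential. If $c>W^\uparrow(x;d)$ and $\varepsilon>0$, the definition gives

$$\langle\xi,d\rangle\le c+\varepsilon\|\xi\|\qquad\text{for all }\xi\in\hat\partial W(y), \tag{2.1}$$

provided $(y,W(y))$ is near $(x,W(x))$. In particular $\hat\partial W\subset\partial^\uparrow W$.

For $L=\psi(v)+W(x)$ we have $\partial^\uparrow L(x,v)=\partial^\uparrow W(x)\times\{Jv\}$. Identifying functions that agree a.e., we therefore write (1.1) as

$$(E)\qquad p=J\dot z\in W^{1,1}_{\rm loc}((a,b),X^*),\qquad \dot p(t)\in\partial^\uparrow W(z(t))\quad\text{for a.a. }t .$$

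The open interval is needed even in $\mathbb R$. For the convex potential $1/x$ on $x>0$, the solution $z(t)=(9/2)^{1/3}t^{2/3}$ has unbounded momentum at $t=0$.

**Definition.** A smooth norm is *admissible* for a class of potentials if $(E)$ holds for every solution of every problem $(P)$ whose potential is in that class.

A norm is *2-smooth* if $\|x+h\|+\|x-h\|\le2+C\|h\|^2$ whenever $\|x\|=1$. This is equivalent to $J$ being Lipschitz, and also to

$$\|Jv-Jw\|^2\le\Lambda\langle Jv-Jw,v-w\rangle\qquad(v,w\in X) \tag{2.2}$$

for some $\Lambda$; see [22, §§3.5, 3.7]. By Pisier's theorem [16], $X$ has *martingale type 2* exactly when it has an equivalent 2-smooth norm. We use only this description. Such spaces are reflexive.

We need four further known results.

- **(K1)** For separable $Y$, every Lipschitz map $[0,1]\to Y^*$ is differentiable a.e. (and hence in $W^{1,1}$) if and only if $Y^*$ is separable [20], [2, Chapter 5].
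- **(K2)** A proper l.s.c. function that is bounded below on a closed bounded convex subset of a Hilbert space attains its minimum there after a suitable, arbitrarily small, linear perturbation [21].
- **(K3)** A Lipschitz map from a nonempty open subset of a separable Banach space into a reflexive space has a point of Gâteaux differentiability [2, Chapter 6].
- **(K4)** A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space [13].

## 3. Lagrange Problems with a Prescribed Solution

A path on a compact interval is always extended by constants beyond its endpoints. The first two lemmas are proved by calibration. We write $\iota_Y$ for the indicator function of $Y$.

**Lemma 1.** *Let $Y$ be a closed subspace of $X$. Let $u$ be a measurable path in $Y$ and $q$ a Lipschitz path in $Y^*$, with $\|u\|=\|q\|=\langle q,u\rangle=1$. Then every time is the center of an interval on which a primitive $z$ of $u$ solves $(P)$ for a potential $G+\iota_Y$ with $G$ locally Lipschitz on $X$.*

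**Proof.** Let the given time be $0$, and put $z(t)=\int_0^tu$. Let $k$ be a Lipschitz constant of $q$, and work on $[-b,b]$ with $kb\le\frac12$. The function $t\mapsto\langle q(0),z(t)\rangle$ has slope at least $\frac12$ there.

For $x\in Y$, let $s(x)\in[-b,b]$ be the time at which this function is nearest to $\langle q(0),x\rangle$. Then $s$ is 2-Lipschitz and $s(z(t))=t$. Hence $\|x-z(s(x))\|\le3d(x)$, where $d$ is the distance to $z([-b,b])$. Put

$$U(x)=s(x)+\langle q(s(x)),x-z(s(x))\rangle .$$

With $s=s(x)$ and $s'=s(x')$ we have

$$U(x')-U(x)=\langle q(s'),x'-x\rangle+\langle q(s')-q(s),x-z(s)\rangle+\int_s^{s'}\langle q(r)-q(s'),u(r)\rangle\,dr .$$

Therefore

$$|U(x')-U(x)|\le\|x'-x\|\big(1+6kd(x)+2k\|x'-x\|\big).$$

Take $G=\frac12(1+6kd)^2$. An arc $x$ of finite action lies in $Y$. Along it $U$ is absolutely continuous, and

$$\frac d{dt}U(x)\le(1+6kd(x))\|\dot x\|\le\psi(\dot x)+G(x).$$

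If $x$ has the endpoints of $z$, integration gives $I(x)\ge2b=I(z)$. ∎

Convex potentials require a condition on the pairing of momenta with velocities. Call a measurable path $v$ in $X\setminus\{0\}$, defined on a compact interval, *tame* if the kernel $K(t,s)=\langle Jv(t),v(s)\rangle$ is Lipschitz and

$$|\langle Jv(t)-Jv(t'),\,v(s)-v(s')\rangle|\le C|t-t'|\,|s-s'| . \tag{3.1}$$

Then $\|v(t)\|=K(t,t)^{1/2}$ is Lipschitz and bounded away from $0$. By the product rule for differences, $v/\|v\|$ is also tame.

**Lemma 2.** *Let $v$ be tame. Every time is the center of an interval on which a primitive of $\rho v/\|v\|$, for a suitable positive polynomial $\rho$, solves $(P)$ with an l.s.c. convex potential. Consequently, if the norm is admissible for convex potentials, $Jv$ agrees a.e. with a $W^{1,1}$ function on its whole interval.*

**Proof.** We may assume that $\|v\|=1$ and that the given time is $0$. Put $m=1-K\ge0$. By (3.1), with $C>0$, we have $m(t,r)+m(r,t)\le C(t-r)^2$. Using (3.1) once more,

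$$0\le m(t,r)\le C(t-r)^2,\qquad |m(t',r)-m(t,r)|\le C|t'-t|\big(|t'-t|+|r-t|\big). \tag{3.2}$$

Let $A=5C$ and $b=A^{-1/2}$. On $[-b,b]$ define

$$\rho(t)=1+At^2,\qquad z(t)=\int_0^t\rho v,\qquad p=\rho Jv,$$

$$\Phi(t,x)=\langle p(t),x-z(t)\rangle+\tfrac32\int_0^t\rho^2,\qquad V(x)=\sup_{-b\le t<t'\le b}\frac{\Phi(t',x)-\Phi(t,x)}{t'-t}.$$

As a supremum of continuous affine functions, $V$ is convex and l.s.c.

We first estimate $V$ along $z$. For fixed $s$,

$$\Phi(t,z(s))=\rho(t)\int_t^s\rho+\tfrac32\int_0^t\rho^2-Q(t),\qquad Q(t)=\rho(t)\int_t^s\rho(r)m(t,r)\,dr .$$

This is Lipschitz in $t$. Since $1\le\rho\le2$ and $|\dot\rho(t)||s-t|\le4$, (3.2) gives $|\dot Q(t)|\le(\frac83+2)C(s-t)^2$. Thus for a.a. $t$,

$$\frac{\partial}{\partial t}\Phi(t,z(s))=\tfrac12\rho(s)^2-\int_t^s\big(\dot\rho(r)-\dot\rho(t)\big)\rho(r)\,dr-\dot Q(t)\le\tfrac12\rho(s)^2,$$

because the integral is at least $A(s-t)^2$. Hence $V(z(s))\le\frac12\rho(s)^2$ and $I(z)\le\int_{-b}^b\rho^2$.

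Now let $x$ have finite action and the endpoints of $z$. By the definition of $V$,

$$\Phi(t+h,x(t+h))-\Phi(t,x(t))\le hV(x(t+h))+\rho(t)\|x(t+h)-x(t)\| .$$

Integrate over $[-b,b-h]$, divide by $h$, and let $h\downarrow0$. Since $p$ is bounded and $x-z$ vanishes at $\pm b$, we obtain

$$\tfrac32\int_{-b}^b\rho^2\le\int_{-b}^b\big(V(x)+\rho\|\dot x\|\big)\le I(x)+\tfrac12\int_{-b}^b\rho^2 .$$

So $I(x)\ge I(z)$. The last assertion follows because, near every time, the original $Jv$ is a Lipschitz scalar multiple of $p$. ∎

*For the rest of this section the norm is assumed admissible for convex potentials.*

A path $v$ in $X\setminus\{0\}$ is *regular* if it is Lipschitz with values in a finite-dimensional subspace, $p=Jv$ belongs to $W^{1,1}$, and $\dot p$ takes its values a.e. in a compact set. For $S\subset X$ and $T\subset X^*$, a regular path is *$(S,T)$-slow* if for a.a. $t$ and $s$

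$$|\langle\dot p(t),\dot v(s)\rangle|\le1,\qquad |\langle\dot p(t),u\rangle|\le1\quad(u\in S),\qquad|\langle\xi,\dot v(s)\rangle|\le1\quad(\xi\in T).$$

Running a slow path back and forth preserves slowness. The definition also gives the following rule.

*Concatenation rule.* Let an $(S,T)$-slow path be followed by an $(S',T')$-slow path. Suppose that the absolutely convex hull of $S'$ contains $S$ and the values of $\dot v$ on the first path. Suppose also that $T'$ contains $T$ and the values of $\dot p$ on the first path. Then the concatenation is $(S,T)$-slow.

To produce slow paths we use a partial form of Minty's parametrization [14] of a monotone graph. For a finite list $S=(u_1,\dots,u_n)$ put

$$|\xi|_S^2=\sum_j\langle\xi,u_j\rangle^2,\qquad R_S\xi=\sum_j\langle\xi,u_j\rangle u_j,$$

$$\varphi_S(x)=\min_{\alpha\in\mathbb R^n}\Big\{\psi\Big(x-\sum_j\alpha_ju_j\Big)+\tfrac12|\alpha|^2\Big\}.$$

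The unique minimizer is characterized by $\alpha_j=\langle Jv,u_j\rangle$, where $v=x-\sum\alpha_ju_j$. Hence

$$v\longmapsto x=v+R_SJv \tag{3.3}$$

is a bijection of $X$. The function $\varphi_S$ is convex, continuous and comparable to $\|x\|^2$. Also $\varphi_S(x+h)-\varphi_S(x)\le\psi(v+h)-\psi(v)$, so $\varphi_S$ is Gâteaux differentiable. We have

$$\varphi_S'(x)=Jv,\qquad\|\varphi_S'(x)\|\le\|x\|,\qquad\varphi_S^*=\psi^*+\tfrac12|\cdot|_S^2 , \tag{3.4}$$

where the inequality comes from $\|v\|^2\le\langle Jv,x\rangle$.

**Lemma 3.** *Let $v_0,v_1$ correspond to $x_0,x_1$ under (3.3). Put $w=x_1-x_0$ and $\delta=\langle Jv_1-Jv_0,w\rangle$, and assume $\delta<\|v_0\|^2$. There is a regular path on $[0,1]$ from $v_0$ to $v_1$ such that, for a scalar function $\theta$,*

$$\dot v=\dot\theta\,w-R_S\dot p,\qquad|\dot\theta|\le6,\qquad|\langle\dot p,w\rangle|\le6\delta,\qquad|\dot p|_S\le6\sqrt\delta,\qquad\|\dot p\|\le3\operatorname{Var}p . \tag{3.5}$$

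*When rescaled to duration $\tau>0$, this path is $(S,T)$-slow provided*

$$\tau\ge9\sqrt\delta+6\sup_{\xi\in T}\big(|\langle\xi,w\rangle|+\sqrt\delta\,|\xi|_S\big). \tag{3.6}$$

We call such a path an *$S$-link*.

**Proof.** For $0\le\theta\le1$, let $v_\theta$ correspond to $x_\theta=x_0+\theta w$, and put $p_\theta=Jv_\theta$. The function $g(\theta)=\langle p_\theta-p_0,w\rangle$ is continuous and nondecreasing, from $0$ to $\delta$. No $v_\theta$ is zero, since otherwise

$$\|v_0\|^2\le\langle p_0,x_0\rangle=\langle p_\theta-p_0,x_\theta-x_0\rangle\le\delta .$$

Use the parameter $s=\frac12(\theta+g(\theta)/\delta)$, or $s=\theta$ if $\delta=0$. By monotonicity of $J$, increments along the path satisfy

$$|\Delta\theta|\le2|\Delta s|,\qquad|\Delta g|\le2\delta|\Delta s|,\qquad|\Delta p|_S^2\le\langle\Delta p,\Delta x\rangle=\Delta g\,\Delta\theta\le4\delta|\Delta s|^2 .$$

Since $\Delta v=\Delta\theta\,w-R_S\Delta p$, the path $v$ is Lipschitz and satisfies (3.1). Its kernel is Lipschitz in the second variable and along the diagonal, and hence by (3.1) in the first variable too. So $v$ is tame. By Lemma 2 and weak\* continuity, $p\in W^{1,1}$.

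It remains to make the range of $\dot p$ relatively compact. Let $\ell=\operatorname{Var}p$, which we may assume positive. By Lusin's theorem, $[0,1]$ splits up to a null set into sets $F_0,F_1,\dots$ such that $p'(F_j)$ is relatively compact and $\int_{F_j}\|p'\|\,ds\le4^{-j}\ell$. Put $\omega=1+2^j\|p'\|/\ell$ on $F_j$. Then $\int_0^1\omega\le3$.

Change to the parameter $t=\int_0^s\omega\big/\int_0^1\omega$, so that $ds/dt\le3/\omega$. On the part corresponding to $F_j$, the values of $\dot p$ form a relatively compact set and have norm at most $3\cdot2^{-j}\ell$. Thus the path is regular and (3.5) holds.

Finally, (3.5) gives

$$|\langle\dot p(t),\dot v(s)\rangle|\le72\delta,\qquad|\langle\xi,\dot v\rangle|\le6|\langle\xi,w\rangle|+6\sqrt\delta\,|\xi|_S .$$

These bounds and (3.6) give slowness. ∎

A gliding hump argument now turns admissibility into a uniform bound.

**Lemma 4.** *Let $\|v_0\|=1$. There are a finite set $S\subset X$, a compact set $T\subset X^*$ and $\varepsilon>0$ such that $\operatorname{Var}p\le1$ for every $(S,T)$-slow path that starts at $v_0$ and has duration at most $2\varepsilon$.*

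**Proof.** Suppose not. We concatenate loops based at $v_0$, keeping the whole path $(\{v_0\},\{Jv_0\})$-slow.

After $n-1$ loops, regularity allows us to choose a finite $S'$ and a compact $T'$ as in the concatenation rule. By assumption there is an $(S',T')$-slow path from $v_0$ with duration at most $2^{-n}$ and $\operatorname{Var}p>1$. This path followed by its reverse is the $n$th loop.

We obtain a path on a bounded interval $[0,t_\infty)$. Set $v(t_\infty)=v_0$. For $t,s<t_\infty$,

$$K(t,s)=1+\int_0^t\langle\dot p,v_0\rangle+\int_0^s\langle Jv_0,\dot v\rangle+\int_0^t\!\!\int_0^s\langle\dot p(t'),\dot v(s')\rangle\,ds'\,dt',$$

and all three integrands are bounded by $1$ in absolute value. So $K$ is Lipschitz and satisfies (3.1). These inequalities extend to $t_\infty$, because $v=v_0$ at the junction times, which tend to $t_\infty$.

Thus $v$ is tame. But $Jv$ is continuous on $[0,t_\infty)$ and has infinite variation there, contrary to Lemma 2. ∎

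## 4. Euler–Lagrange Inclusion

**Theorem 1.** *A separable Banach space $X$ has separable dual if and only if every smooth norm on $X$ is admissible for locally Lipschitz potentials.*

**Proof.** Let $X^*$ be separable, and let $z$ solve $(P)$ with a locally Lipschitz potential $G$. For $h\in A_X^2$ vanishing at the endpoints, Fatou's lemma gives

$$-\int_a^b\langle J\dot z,\dot h\rangle\,dt\le\int_a^bG^\uparrow(z;h)\,dt .$$

By the Hahn–Banach theorem, the left side extends to a linear functional on $L^1([a,b],X)$ with the same majorant. Since $X^*$ is separable, the extension is represented by some $g\in L^\infty([a,b],X^*)$. Then $g$ is the weak derivative of $J\dot z$. Testing with $h=1_Fd$, for measurable $F$ and $d$ in a countable dense set, gives $g\in\partial^\uparrow G(z)$ a.e.

Conversely, let $X^*$ be nonseparable. Write $X=\mathbb R^2\oplus Y$ with the norm $N(\alpha,y)=|\alpha|+\|y\|$, where $|\cdot|$ is Euclidean. By (K1) there is a Lipschitz path $f$ in the unit ball of $Y^*$ that is not differentiable a.e. Take $(x_n)$ dense in the unit ball of $X$, and define

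$$\|\xi\|^2=N^*(\xi)^2+\sum_n2^{-n}\langle\xi,x_n\rangle^2 ,$$

where $N^*$ is the dual norm. This norm is strictly convex and weak\* l.s.c., so it is the dual of a smooth norm. Put

$$c(t)=(\cos t,\sin t,f(t)),\qquad v(t)=(\cos t,\sin t,0)+\sum_n2^{-n}\langle c(t),x_n\rangle x_n .$$

Then $v(t)$ is a subgradient of $\frac12\|\cdot\|^2$ at $c(t)$, which means $Jv=c$. By Lemma 1, applied to the whole space, $c/\|c\|$ is locally the momentum of a solution. Admissibility would make $c/\|c\|$, and hence $c$ and $f$, differentiable a.e. ∎

**Theorem 2.** *A separable Banach space $X$ has martingale type 2 if and only if some smooth norm on $X$ is admissible for l.s.c. convex potentials.*

*Moreover, suppose that the norm is 2-smooth and that $V$ is l.s.c. and satisfies, for some $\kappa\ge0$,*

$$V((1-\lambda)x+\lambda y)\le(1-\lambda)V(x)+\lambda V(y)+\kappa\lambda(1-\lambda)\|x-y\|^2\qquad(0<\lambda<1).$$

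*Then every local solution of $(P)$ with potential $V$ satisfies $(E)$, with $p\in W^{1,2}_{\rm loc}$.*

**Proof of sufficiency.** We use difference quotients in time. Let $\chi\ge0$ be smooth with compact support in $(a,b)$. Let $y$ be a $W^{1,2}$ arc defined near that support, with $V(y)$ integrable. Comparing $z$ with $z+\lambda\chi(y-z)$ and letting $\lambda\downarrow0$ gives

$$0\le\int\Big\langle p,\frac d{dt}\big(\chi(y-z)\big)\Big\rangle+\int\chi\big(V(y)-V(z)+\kappa\|y-z\|^2\big). \tag{4.1}$$

Let $\zeta$ be a test function, and write $\Delta z=z(\cdot+h)-z$ for small $h$. Apply (4.1) to $\chi=\zeta^2$, $y=z(\cdot+h)$, and then to $\chi=\zeta^2(\cdot-h)$, $y=z(\cdot-h)$. Shift the variable in the second inequality and add. The terms containing $V$ cancel, leaving

$$\int\zeta^2\langle\Delta p,\Delta\dot z\rangle\le2\int|\zeta\dot\zeta|\,\|\Delta p\|\,\|\Delta z\|+2\kappa\int\zeta^2\|\Delta z\|^2 .$$

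By (2.2) and Young's inequality,

$$\int\zeta^2\|\Delta p\|^2\le\int\big(4\Lambda^2\dot\zeta^2+4\Lambda\kappa\zeta^2\big)\|\Delta z\|^2=O(h^2).$$

Since $X$ is reflexive, $p\in W^{1,2}_{\rm loc}$. Now take $y$ constant in (4.1) and integrate by parts. At every common Lebesgue point $t$ of $\dot p$ and $V(z)$, we get

$$\langle\dot p(t),y-z(t)\rangle\le V(y)-V(z(t))+\kappa\|y-z(t)\|^2\qquad(y\in X).$$

Hence $\dot p(t)\in\hat\partial V(z(t))\subset\partial^\uparrow V(z(t))$.

**Proof of necessity.** Let the norm be admissible for convex potentials. A Lipschitz bound for $J$ on an open set would not suffice, since $c_0$ has norms with that property (compare [8]). We shall obtain an estimate on a whole sublevel set, with a loss in one direction at each point, and then remove the loss by duality.

Take $v_0$, $S=(u_1,\dots,u_n)$, $T$ and $\varepsilon$ from Lemma 4. Put $p_0=Jv_0$, $x_0=v_0+R_Sp_0$, and

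$$f(y)=\varphi_S(x_0+y)-\varphi_S(x_0)-\langle p_0,y\rangle,\qquad\delta(y)=\langle f'(y),y\rangle .$$

Then $0\le f\le\delta$, and $f$ grows quadratically. So there is $r>0$ such that $\delta(y)\le1$ implies $\|y\|\le r$.

Choose $\eta\in(0,\frac14]$ and a closed subspace $Z$ of finite codimension such that

$$9\sqrt\eta+6\sup_{\xi\in T}\big(|\langle\xi,y\rangle|+\sqrt\eta\,|\xi|_S\big)\le\varepsilon\qquad(y\in Z,\ \|y\|\le r). \tag{4.2}$$

For $Z$ one can take the annihilator of a sufficiently fine finite net in $T$. Let

$$\Omega=\{y\in Z:\delta(y)\le\eta\}.$$

All constants below are independent of $y\in\Omega$.

*Step 1. There is $M$ such that, for $y\in\Omega$, $q=f'(y)$ and $\xi\in X^*$,*

$$f^*(q+\xi)-f^*(q)-\langle\xi,y\rangle+\tfrac12\langle\xi,y\rangle^2\ge\frac{\|\xi\|^2}{2M}. \tag{4.3}$$

Let $v_y$ correspond to $x_0+y$ under (3.3), and put $p_y=Jv_y=p_0+q$. Since

$$(\|v_y\|-1)^2\le\langle p_y-p_0,v_y-v_0\rangle\le\delta(y),$$

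we have $\frac12\le\|v_y\|\le\frac32$.

Run an $S$-link from $v_0$ to $v_y$ in time $\varepsilon$. By (4.2) it is $(S,T)$-slow, so $\operatorname{Var}p\le1$ by Lemma 4. Let $S_y=(u_1,\dots,u_n,y)$ and $\mu=1+6(n+1)/\varepsilon$. By (3.5), on this path $\|\dot p\|\le3/\varepsilon$, and $\dot v$ lies in the absolutely convex hull of $\mu S_y$. Fix a ball $T'$ about $0$ in $X^*$ that contains $T$ and has radius at least $3/\varepsilon$.

We continue the path by oscillating along an $S_y$-link. Put

$$\hat x=v_y+R_{S_y}p_y=x_0+y+\langle p_y,y\rangle y .$$

For $w\in X\setminus\{0\}$, let $\pi=\varphi_{S_y}'(\hat x+w)-p_y$. By (3.4),

$$\|\pi\|\le2\|\hat x\|+\|w\|\le C+\|w\| . \tag{4.4}$$

Thus $\langle\pi,w\rangle\to0$ as $w\to0$, uniformly in $y$. For small $w$, Lemma 3 gives an $S_y$-link corresponding to the segment from $\hat x$ to $\hat x+w$. By (3.6), slowed by the further factor $\mu$, this link is $(\mu S_y,T')$-slow when run in time

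$$\tau=C_1\big(\langle\pi,w\rangle^{1/2}+\|w\|\big).$$

There is $c_0>0$ such that the link exists and $\tau\le\varepsilon$ whenever $\|w\|\le c_0$.

For such $w$, append $\lfloor\varepsilon/\tau\rfloor$ traversals of this link, in alternating directions, to the first path. By the concatenation rule the result is $(S,T)$-slow, and its duration is at most $2\varepsilon$. Lemma 4 gives $\lfloor\varepsilon/\tau\rfloor\|\pi\|\le1$. Hence

$$\|\pi\|\le\frac{2C_1}{\varepsilon}\big(\|\pi\|^{1/2}\|w\|^{1/2}+\|w\|\big),$$

and so $\|\pi\|\le M\|w\|$. After increasing $M$, (4.4) extends this to all $w$. Integrating along segments, we find

$$\varphi_{S_y}(\hat x+w)\le\varphi_{S_y}(\hat x)+\langle p_y,w\rangle+\tfrac M2\|w\|^2 .$$

Taking conjugates gives

$$\varphi_{S_y}^*(p_y+\xi)\ge\varphi_{S_y}^*(p_y)+\langle\xi,\hat x\rangle+\frac{\|\xi\|^2}{2M}.$$

This is (4.3), because $\varphi_{S_y}^*=\varphi_S^*+\frac12\langle\cdot,y\rangle^2$ and $f^*(\xi)=\varphi_S^*(p_0+\xi)-\varphi_S^*(p_0)-\langle\xi,x_0\rangle$.

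*Step 2. Construction of a 2-smooth norm.* With $y=0$, (4.3) reads $f^*(\xi)\ge\|\xi\|^2/(2M)$. Put

$$\gamma=\frac{\eta^2}{2Mr^2},\qquad D=\{\xi\in X^*:f^*(\xi)\le\gamma\},\qquad\sigma(x)=\sup_{\xi\in D}\langle\xi,x\rangle .$$

The set $D$ is bounded, so $\sigma$ is continuous and sublinear.

Along any ray from $0$ in $Z$, the function $\delta$ is continuous, nondecreasing and unbounded. Where $\delta(y)=\eta$ we have $\|f'(y)\|\ge\eta/r$, and thus $f^*(f'(y))\ge\gamma$. Also $f^*(f'(y))=\delta(y)-f(y)$ is continuous along the ray and vanishes at $0$. So the ray contains a nonzero point $y\in\Omega$ for which $q=f'(y)$ satisfies $f^*(q)=\gamma$.

Fix this $y$. For $q'\in D$ put $\beta=\langle q-q',y\rangle$. Since $y\in\partial f^*(q)$, we have $0\le\beta\le r\operatorname{diam}D$. By (4.3),

$$\beta+\tfrac12\beta^2\ge\frac{\|q'-q\|^2}{2M}.$$

Therefore $\beta\ge c\|q'-q\|^2$, with $c>0$ independent of the ray. It follows that

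$$\sigma(y)=\langle q,y\rangle=f(y)+\gamma\ge\gamma,\qquad\sigma(y+h)\le\sigma(y)+\langle q,h\rangle+\frac{\|h\|^2}{4c}.$$

As $\|y\|\le r$, we obtain

$$\sigma(y)\ge\frac\gamma r\|y\|,\qquad\sigma(y+h)+\sigma(y-h)-2\sigma(y)\le\frac{r\|h\|^2}{2c\|y\|}.$$

By homogeneity these inequalities hold for all nonzero $y\in Z$. Hence $\sigma(y)+\sigma(-y)$ is an equivalent 2-smooth norm on $Z$. Finally, $X$ is isomorphic to the $\ell^2$-sum of $Z$ and a Euclidean space, and this sum has a Lipschitz duality map. ∎

We now turn to potentials that need be neither convex nor locally Lipschitz.

**Theorem 3.** *A separable Banach space $X$ is isomorphic to a Hilbert space if and only if some smooth norm on $X$ is admissible for the potentials $W=G+V$, with $G$ locally Lipschitz and $V$ l.s.c. and convex.*

*For a Hilbert norm and such a potential, every local solution belongs to $W^{2,2}_{\rm loc}((a,b),X)$ and satisfies $\ddot z\in\partial^\uparrow W(z)$ a.e.*

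**Proof of sufficiency.** We discretize time, in order to reach $\partial^\uparrow W$ rather than the possibly larger set $\partial^\uparrow G+\partial V$.

Fix an interior time $t_*$. Take a closed ball $B$ about $z(t_*)$ on which $G$ is $k$-Lipschitz. After adding a constant, $W\ge0$ on $B$. Choose a short interval about $t_*$ on which $z$ stays in the interior of $B$, with $V(z)$ finite at both ends. On this interval, a competitor in $B$ with smaller action than $z$ has small $\int\|\dot x\|^2$, and so is close to $z$ in $A_X^2$. If the interval is short enough, $z$ therefore minimizes among all arcs in $B$ with its endpoints. Rename this interval $[a,b]$.

Let $h=(b-a)/N$ and $t_i=a+ih$. For polygons $x$ with the endpoints of $z$ and vertices $x_i=x(t_i)\in B$, put

$$I_N(x)=\tfrac12\int_a^b\|\dot x\|^2dt+h\sum_{i=1}^{N-1}\Big(W(x_i)+\tfrac12\|x_i-z(t_i)\|^2\Big).$$

The polygons whose interior vertices are the means of $z$ over $[t_i-h/2,t_i+h/2]$ converge to $z$ in $A_X^2$. With Jensen's inequality this gives $\limsup_N\inf I_N\le I(z)$. By (K2) there are $r_i$ with $\|r_i\|\le h$ such that $I_N+h\sum\langle r_i,x_i\rangle$ has a minimizer $x^N$. Then $\limsup I_N(x^N)\le I(z)$.

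The derivatives $\dot x^N$ are bounded in $L^2$. Convexity of $V$ and the Lipschitz property of $G$ give

$$I(z)\le I(x^N)\le I_N(x^N)-\frac h2\sum_i\|x_i^N-z(t_i)\|^2+o(1).$$

So the penalty tends to $0$, and by equicontinuity $x^N\to z$ uniformly.

Let $\bar x^N=x_i^N$ on $[t_i,t_{i+1})$. Weak lower semicontinuity of the kinetic term gives $\limsup\int W(\bar x^N)\le\int W(z)$. On the other hand, $\liminf W(\bar x^N)\ge W(z)$ pointwise. Since $W\ge0$ on $B$, it follows that $W(\bar x^N)\to W(z)$ in $L^1$. We pass to a subsequence that converges a.e.

Drop the superscript on the vertices, and put $w_i=(x_{i+1}-2x_i+x_{i-1})/h^2$. For large $N$ the vertices are interior to $B$, so minimality gives

$$\xi_i:=w_i-(x_i-z(t_i))-r_i\in\hat\partial W(x_i).$$

By convexity of $V$, this implies $\langle\xi_i,y-x_i\rangle\le V(y)-V(x_i)+k\|y-x_i\|$ for all $y$. Choosing $y=(x_{i+1}+x_{i-1})/2$ yields

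$$\tfrac12\|w_i\|^2\le C+\frac{V(x_{i+1})-2V(x_i)+V(x_{i-1})}{h^2}.$$

Multiply by $h\chi(t_i)$, where $\chi\ge0$ is a test function, and sum by parts twice. As $h\sum|V(x_i)|$ is bounded, the step functions $\xi^N$ with values $\xi_i$ are bounded in $L^2_{\rm loc}$. They tend to $\ddot z$ as distributions. Thus $z\in W^{2,2}_{\rm loc}$.

On a compact subinterval, a subsequence of $(\xi^N,\|\xi^N\|)$ converges weakly in $L^2$ to a pair $(\ddot z,m)$. By Mazur's lemma, convex combinations of its tails converge a.e. Hence for a.a. $t$, (2.1) gives

$$\langle\ddot z(t),d\rangle\le c+\varepsilon m(t)$$

for all $d$, all $c>W^\uparrow(z(t);d)$ and all $\varepsilon>0$. This proves $(E)$.

**Proof of necessity.** By Theorem 2, $X$ is reflexive. Let $Y\neq\{0\}$ be a closed subspace. For $q\in Y^*$ there is $u\in Y$ with $\langle q,u\rangle=\|u\|^2=\|q\|^2$. Any norm-preserving extension of $q$ to $X$ must equal $Ju$. So this extension is unique, and we denote it by $Hq$. By uniqueness and weak\* compactness, $H$ is homogeneous and norm-to-weak\* continuous.

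Let $q$ be a Lipschitz path in $Y^*\setminus\{0\}$ on a compact interval. The multifunction

$$t\mapsto\{u\in Y:\|u\|\le1,\ \langle q(t),u\rangle=\|q(t)\|\}$$

has nonempty values and closed graph. It therefore has a Lebesgue measurable selection $u$. By Lemma 1, $Hq/\|q\|=Ju$ is near every time the momentum of a solution for a potential $G+\iota_Y$. Admissibility and weak\* continuity give

$$\operatorname{Var}(Hq)<\infty . \tag{4.5}$$

We claim that $H$ is Lipschitz near any unit vector $q_0$. Otherwise there are $q_n\ne q_n'$ within $2^{-n}$ of $q_0$ with

$$\|Hq_n-Hq_n'\|\ge2^n\|q_n-q_n'\| .$$

Form a polygonal loop that goes from $q_0$ to $q_n$, makes $\lceil2^{-n}/\|q_n-q_n'\|\rceil$ round trips to $q_n'$, and returns to $q_0$. Its length is at most $8\cdot2^{-n}$, while the variation of $H$ along it is at least $2$. Concatenating these loops and parametrizing by arc length contradicts (4.5).

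We finish by linearizing, an idea that goes back to Lindenstrauss [12]. By (K3), $H$ has a Gâteaux derivative $D:Y^*\to X^*$ at some point. Since $(Hq)|_Y=q$, we also have $(Dq)|_Y=q$ for all $q$. By reflexivity, $D^*$ is a bounded projection of $X$ onto $Y$. Now (K4) applies. ∎

In finite dimensions, state constraints are usually handled by allowing adjoint arcs of bounded variation. That does not remove the present obstructions.

**Corollary.** *Let $X^*$ be separable, and fix any smooth norm. If $X$ does not have martingale type 2, some problem $(P)$ with an l.s.c. convex potential has a solution whose momentum agrees a.e. with no function of locally bounded variation on $(a,b)$. If $X$ is not isomorphic to a Hilbert space, the same holds for some potential $G+V$ as in Theorem 3.*

**Proof.** Suppose that all the momenta in question have representatives of locally bounded variation. We check that the necessity proofs still apply.

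A weak\* continuous path that agrees a.e. with a function of bounded variation has bounded variation itself, by weak\* lower semicontinuity of the norm. It then has one-sided norm limits, so it is norm continuous.

More than bounded variation was used only in Lemma 3, to obtain $p\in W^{1,1}$. There, when $\ell>0$, first replace $s$ by $\frac12(s+\ell^{-1}\operatorname{Var}_{[0,s]}p)$. This makes $p$ Lipschitz, and so $p\in W^{1,1}$ by (K1). The numerical constants in (3.5), (3.6), (4.2) and $\mu$ are at most doubled, and the remaining arguments are unchanged. ∎

We end with an explicit case in which the inclusion fails at every time.

**Example.** Let $X=\ell^r$ with $1<r<2$ and the usual norm. There is an l.s.c. convex potential for which $(P)$ has a solution whose momentum is nowhere weakly differentiable.

**Verification.** For $n\ge1$ put $\omega_n=2^{n^2}$ and $\varepsilon_n=(2^{-n}\omega_n^{-2})^{1/r}$. On $[-1,1]$ define $v=(v_n)_{n\geq 1}$ and $c=(c_n)_{n\geq 1}$ by

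$$v_n(t)=\varepsilon_n(2+\sin\omega_nt),\qquad c_n=v_n^{\,r-1}.$$

Then $Jv=\|v\|^{2-r}c$. The function

$$\langle c(t),v(s)\rangle=\sum_n2^{-n}\omega_n^{-2}(2+\sin\omega_nt)^{r-1}(2+\sin\omega_ns)$$

is positive and of class $C^2$, so $v$ is tame. On an interval about $0$, Lemma 2 gives a convex potential and a solution with momentum $p=\rho\|v\|^{1-r}c$. The scalar factor is positive and $C^2$.

Fix an interior time $t$. For large $n$ there is $t'$ with $|t'-t|\le2\pi/\omega_n$ and

$$|c_n(t')-c_n(t)|\ge\tfrac12(3^{r-1}-1)\,\varepsilon_n^{\,r-1}.$$

Since $r<2$,

$$\omega_n\varepsilon_n^{\,r-1}=2^{-n(r-1)/r}\,\omega_n^{(2-r)/r}\longrightarrow\infty .$$

Thus the difference quotients of $c$, and hence those of $p$, are unbounded at $t$. By the uniform boundedness principle, $p$ has no weak derivative there. ∎
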